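\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}

\title{On the combinatorial types of the convex hull\\ of the graph of a simple monomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit descriptions of the convex hull of the graph of $x_1\cdots x_n$ are known for special nonnegative boxes, and their case distinctions amount at most to sorting the variables. We ask what the cases look like when many lower bounds are positive. The answer is a universality theorem: every nonempty set defined by integer polynomial equations and strict inequalities is a retract, by rational maps, of the set of boxes of one combinatorial type. We deduce that: (i) some hulls are not combinatorially equivalent to the hull over any rational box, (ii) the open region in which one polynomial gives the volume can have arbitrarily many components, or can require doubly exponential integer bounds, and (iii) it is $\exists\R$-hard to decide whether some box makes given triangles into faces. In contrast, the edges have a simple description, and zero lower bounds create no new cases.
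\end{abstract}

\section{Introduction}\label{sec:intro}

Spatial branch-and-bound relaxes the same nonlinear term on many different boxes. A useful convexification is therefore a formula in the variable bounds, together with a test that says on which boxes the formula applies. This paper is about those tests, for a product of distinct variables.

For $\bm 0\le\bm a<\bm b$ in $\R^n$, let
\[
C_n(\bm a,\bm b):=\conv\Big\{(\bm x,y)\in\R^{n+1} : \bm a\le \bm x\le \bm b,\ y=\textstyle\prod_{i=1}^n x_i\Big\}.
\]
This is a polytope with one vertex above each vertex of the box \cite{Rikun}. We label its vertices by the \emph{corners} $\bm z\in\{0,1\}^n$, where $z_i=1$ means $x_i=b_i$, and we identify each face with its set of corners. The \emph{type} of the box is the resulting family of subsets of $\{0,1\}^n$. Once the type is known, the facet inequalities are found by interpolation. So the types are the cases of a general facet description.

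Lee, Skipper and Speakman \cite{LSS} write $C_n^k$ for the hull when only the last $k$ lower bounds may be positive. They describe $C_n^1$ by a single inequality system, express its volume by a single polynomial, and propose to continue with $k=2$ and $k=3$. For $C_3^3$ there are several cases, but it suffices to sort the ratios $b_i/a_i$. What do the cases look like as $k$ grows? Can they always be told apart by comparing products of bounds? Is each case connected? Does each contain a rational box?

The last three questions all have negative answers. In Section~\ref{sec:univ}, we show that the types can encode any system of polynomial equations and inequalities. Sections~\ref{sec:irr} and~\ref{sec:vol} draw the consequences for rational boxes and for volume formulae. In Section~\ref{sec:edges}, we see that the difficulty begins with faces of dimension two. These sections treat $k=n$, and Section~\ref{sec:zero} shows that $C_n^k$ has exactly the same cases as $C_k^k$.

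\medskip\noindent
{\bf Closely related work.}
The bilinear hull goes back to McCormick \cite{McCormick}, and the hull over the unit cube appears in \cite{Crama}. Meyer and Floudas \cite{MF} found the facets of $C_3^3$, and Speakman and Lee \cite{SL} found its volume; see \cite{MS} for the volume over mixed-sign boxes. The concave envelope on a nonnegative box is a Lov\'asz extension \cite{Lovasz,TRX}, so it is the convex envelope that produces the cases. For boxes in which all ratios $b_i/a_i$ agree, see \cite{AGX} and its references. Costa and Liberti \cite{CL} argue on computational grounds for vertex descriptions over explicit inequalities. We know of no earlier study of the set of boxes of a given type for general $n$.

\medskip\noindent
{\bf Background on universality.}
Our statements are modeled on Mn\"ev's universality theorem \cite{Mnev,Shor}, its version for partitions \cite{Gunzel}, Perles' nonrational polytope \cite{Grunbaum}, and the doubly exponential order types of \cite{GPS}, from which we borrow repeated squaring. Universality is also known for $4$-polytopes \cite{RG} and for Delaunay triangulations \cite{APT}. The strategy of breaking a polynomial system into small geometric constraints comes from this literature. There, one designs a configuration to suit the system. Here, all $2^n$ corners are always present and only $n$ parameters can be chosen, so the main task is to control the exponentially many faces that were not designed. We obtain a retraction, which is weaker than Mn\"ev's stable equivalence.

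If the $2^n$ heights were free, as they are for a general multilinear polynomial, then the heights giving the same lower faces would form a rational convex cone of the secondary fan \cite{GKZ,DRS}. The phenomena below are thus due to the monomial.

\medskip\noindent
{\bf Notation.}
When $\bm a>\bm 0$, put $r_i:=b_i/a_i$ and $\bm r^{\bm z}:=\prod_i r_i^{z_i}$. Then $C_n(\bm a,\bm b)$ is affinely equivalent to
\[
C(\bm r):=\conv\{(\bm z,\bm r^{\bm z}) : \bm z\in\{0,1\}^n\},
\]
and we speak of the type of $\bm r$. A \emph{stratum} is the set of all $\bm r\in(1,\infty)^n$ of one type. It is convenient to define $C(\bm r)$ and its type on the larger set
\[
R_n:=\{\bm r\in\R^n : r_i>0,\ r_i\ne1\text{ for all }i\}.
\]
To \emph{reflect} coordinate $i$ is to replace $z_i$ by $1-z_i$ and $r_i$ by $1/r_i$. This only relabels the corners and rescales the heights. For $n\ge2$ and $\bm r\in R_n$, the polytope $C(\bm r)$ has dimension $n+1$.

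\medskip\noindent
{\bf Terminology for faces and circuits.}
A nonempty set of corners is a \emph{lower face} if some affine function $\ell$ satisfies $\ell(\bm z)\le\bm r^{\bm z}$ at all corners, with equality exactly on that set. \emph{Upper faces} are defined with the opposite inequality. Every other nonempty face consists of all corners of a face of the cube. The $2n$ faces $\{z_i=0\}$ and $\{z_i=1\}$ are the \emph{sides}.

A \emph{circuit} is a minimal affinely dependent set of corners. Its dependence $(\lambda_{\bm z})$ is unique up to scaling. We fix a scaling and call $\sum_{\bm z}\lambda_{\bm z}\bm r^{\bm z}$ the \emph{circuit polynomial}. It vanishes at $\bm r$ if the circuit lies in a lower or upper face. We use two standard facts.

\begin{itemize}
\item[(F1)] \emph{For $\bm r\in(1,\infty)^n$, every upper face is a chain in the coordinatewise order. For $n\ge2$, the upper facets are the $n!$ maximal chains.}

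Indeed, $\bm r^{\bm z\vee\tilde{\bm z}}+\bm r^{\bm z\wedge\tilde{\bm z}}>\bm r^{\bm z}+\bm r^{\tilde{\bm z}}$ for incomparable corners, and all maximal chains are needed to cover the cube.

\item[(F2)] \emph{For $\bm r\in R_n$, the signs of the circuit polynomials determine the type.}

Indeed, let $\ell$ interpolate the heights on $n+1$ affinely independent corners. For any other corner $\bm z$, the slack $\bm r^{\bm z}-\ell(\bm z)$ is a fixed nonzero multiple of a circuit polynomial. So the signs determine the lower and upper facets, and every face is an intersection of these and of sides.
\end{itemize}

\section{Universality}\label{sec:univ}

Here we show that the partition of $\R^d$ by the signs of any integer polynomials occurs within the partition of boxes by type. Let $f_1,\dots,f_m\in\Z[v_1,\dots,v_d]$ be nonzero and of degree at most $D$, where $m,D\ge1$. Let $S$ be the sum of the absolute values of all their coefficients, and put
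\[
\sigma(\bm v):=(\sign f_1(\bm v),\dots,\sign f_m(\bm v)).
\]

\begin{theorem}\label{thm:univ}
There is an $n_0=O(d+D2^DS)$ such that, for every $n\ge n_0$, there are a map $\iota:\R^d\to(1,\infty)^n$ and a map $\pi$ from an open subset of $R_n$ to $\R^d$ with the following properties.
\begin{itemize}
\item[(i)] Both maps are given by rational functions over $\Q$ without poles on their domains, and $\pi(\iota(\bm v))=\bm v$ for all $\bm v\in\R^d$.
\item[(ii)] If $\sigma(\bm v)=\sigma(\tilde{\bm v})$, then $\iota(\bm v)$ and $\iota(\tilde{\bm v})$ have the same type.
\item[(iii)] If $\bm r\in R_n$ has the same type as $\iota(\bm v)$, then $\pi$ is defined at $\bm r$, and $\sigma(\pi(\bm r))=\sigma(\bm v)$.
\item[(iv)] Every circuit whose polynomial vanishes at $\iota(\bm v)$ has six corners. There is no such circuit if all $f_i(\bm v)$ are nonzero.
\end{itemize}
In particular, each nonempty set of the form $\{\bm v:\sigma(\bm v)=\sigma\}$ is a retract of a stratum.
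\end{theorem}

\begin{proof}~

\paragraph{Outline.}
We express a homogenization of each $f_i$ as an alternating sum of polynomials with six terms, and we place these in the cube as circuits. The signs of the circuits can be read from faces, which gives $\pi$. Next we find a point at which all of our circuits are faces and no unrelated circuit polynomial vanishes. Near that point, the type depends on our signs alone. Finally, $\iota$ shrinks all of $\R^d$ into a neighborhood of the point. We work in $R_n$ and reflect coordinates at the end.

\paragraph{Cycles of monomials.}
Put $f_0:=1$. In new variables $u_0,\dots,u_{d+1}$, define
\[
F_i(\bm u):=(u_{d+1}-u_0)^D\,
f_i\Big(\frac{u_1-u_0}{u_{d+1}-u_0},\dots,\frac{u_d-u_0}{u_{d+1}-u_0}\Big),
\qquad i=0,\dots,m.
\]
Each $F_i$ is a nonzero integer form of degree $D$ that vanishes when all $u_j$ are equal. Hence its coefficients sum to zero, and we can write
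\[
F_i=-\mu_1+\mu_2-\dots+\mu_{2L}
\]
with monomials $\mu_l$ of coefficient one, repetitions allowed. Here $2L$ is at most $2^D$ times the sum of the absolute coefficients of $f_i$.

Walk from each $\mu_l$ to the next, and from $\mu_{2L}$ back to $\mu_1$, in at most $2D$ steps that each multiply or divide by one variable. Starting at $\mu_1$, list the monomials of this closed walk, writing each $\mu_l$ three times and each intermediate monomial twice. We get a cyclic sequence $t_1,\dots,t_{K_i}$ of even length $K_i\ge6$, which we call \emph{cycle $i$}, with
\begin{equation}\label{eq:alt}
\sum_{g=1}^{K_i}(-1)^g t_g=F_i .
\end{equation}
Each ratio $\rho_g:=t_{g-1}/t_g$ is either $1$ or some $u_j^{\pm1}$. Because every monomial is repeated,
\begin{equation}\label{eq:lazy}
\rho_g\ne1\quad\Longrightarrow\quad\rho_{g-1}=\rho_{g+1}=1.
\end{equation}
From now on, $g$ ranges over the positions in all $m+1$ cycles. The parity of $g$ and the positions $g\pm1$ are taken within its own cycle.

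\paragraph{Six-term polynomials.}
Introduce variables $p$ and $q$, and a variable $s_g$ for every position. Let $\kappa_g:=p$ for odd $g$ and $\kappa_g:=q$ for even $g$, and define the Laurent polynomials
\[
G_g:=(pq-1)-(\kappa_g-1)s_g-(\kappa_{g-1}-1)\rho_g s_{g-1}.
\]
With $A_g:=(\kappa_g-1)s_gt_g$, we have $t_gG_g=(pq-1)t_g-A_g-A_{g-1}$. The $A_g$ cancel in an alternating sum around a cycle, so \eqref{eq:alt} gives
\begin{equation}\label{eq:tele}
\sum_{g\text{ in cycle }i}(-1)^g\,t_gG_g=(pq-1)F_i .
\end{equation}

Let $\bm\xi$ be the vector of all variables $p,q,u_j,s_g$, and let $\nu=O(d+D2^DS)$ be their number. Let $\Gamma_g^+,\Gamma_g^-\subset\Z^\nu$ be the exponent vectors of the three positive and the three negative terms of $G_g$, and put $\Gamma_g:=\Gamma_g^+\cup\Gamma_g^-$. For an exponent vector $\bm\alpha\in\Z^\nu$, let
\[
P:=\alpha_p,\qquad Q:=\alpha_q,\qquad
X:=\sum_{g\text{ odd}}\alpha_{s_g},\qquad Y:=\sum_{g\text{ even}}\alpha_{s_g}.
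\]
On every $\Gamma_g$, these forms take the values in Table~\ref{tab:six}.

The positive terms of $G_g$ and its negative terms have the same product of monomials, so $\Gamma_g^+$ and $\Gamma_g^-$ have the same sum. Up to scaling, this is the only affine dependence of $\Gamma_g$, because the six vectors $(P,Q,X,Y)$ affinely span $\R^4$.

\begin{table}[ht]
\centering
\begin{tabular}{c cccc ccccc}
\toprule
 & $P$ & $Q$ & $X$ & $Y$ & $X+Y$ & $P+Y$ & $Q+X$ & $Q+X-P$ & $P+Y-Q$\\
\midrule
             &1&1&0&0& 0&1&1&0&0\\
$\Gamma_g^+$ &0&0&1&0& 1&0&1&1&0\\
             &0&0&0&1& 1&1&0&0&1\\
\midrule
             &0&0&0&0& 0&0&0&0&0\\
$\Gamma_g^-$ &1&0&1&0& 1&1&1&0&1\\
             &0&1&0&1& 1&1&1&1&0\\
\bottomrule
\end{tabular}
\caption{Nine linear forms on the six exponent vectors of $G_g$.}
\label{tab:six}
\end{table}

\paragraph{A family of solutions.}
Take as parameters $p$, $q$, $\bm u$, and one number $A_0$ for each cycle. In cycle $i$, define successively
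\[
A_g:=(pq-1)\Big(t_g-(-1)^g\frac{F_i}{K_i}\Big)-A_{g-1},
\qquad s_g:=\frac{A_g}{(\kappa_g-1)t_g}.
\]
By \eqref{eq:alt}, $A_{K_i}=A_0$. Thus $\bm\xi$ is a rational function of the parameters, defined over $\Q$, and it satisfies
\begin{equation}\label{eq:share}
(-1)^g\,t_gG_g=\frac{(pq-1)F_i}{K_i}\qquad\text{for all $g$ in cycle $i$.}
\end{equation}
At $p=q=3$, $\bm u=\bm1$ and all $A_0=4$, every $s_g$ equals $2$. Call this point $\bm\xi^*$. We keep the parameters in an open neighborhood of these values on which $p,q>1$ and $\bm\xi>\bm0$.

Let $\Sigma$ be the set of points $\bm\xi$ obtained when all $u_j$ have a common value $c$. Then $\bm\xi^*\in\Sigma$, and every $G_g$ vanishes on $\Sigma$. Moreover, $A_g$ is then $\pm A_0$ plus a function of $(p,q,c)$. Hence
\begin{equation}\label{eq:indep}
\text{for all $j$ and $g$, no nonzero polynomial in $p,q,u_j,s_g$ vanishes on $\Sigma$.}
\end{equation}

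\paragraph{Linear forms.}
Call two of the variables $u_j,s_g$ \emph{linked} if they occur in a common $G_g$. No two $u_j$ are linked. By \eqref{eq:lazy}, each $s_g$ is linked only to $s_{g-1}$, $s_{g+1}$, and at most one $u_j$.

Let $B$ be a matrix whose rows are the following linear forms in $\bm\alpha$, all with coefficients in $\{0,\pm1\}$:
\begin{itemize}
\item[(a)] the $\nu$ coordinates of $\bm\alpha$;
\item[(b)] the last five forms of Table~\ref{tab:six};
\item[(c)] $\alpha_{u_j}-\eta\,\alpha_{s_{g-1}}$, for each $g$ with $\rho_g=u_j^{\eta}$, $\eta=\pm1$;
\item[(d)] forms that each involve only pairwise unlinked variables among the $u_j,s_g$, chosen so that every $\bm\alpha\in\{0,\pm1\}^\nu$ that is nonzero on two unlinked variables gives one of these forms an absolute value of at least $2$.
\end{itemize}

For (d), we may take the sum and the difference of the exponents of each unlinked pair. This explicit choice has $O(\nu^2)$ forms, and a random choice needs only $O(\nu)$. Mark each $u_j$ and $s_g$ independently with probability $1/2$. Keep the marked $u_j$, and keep the marked $s_g$ that are linked to no marked variable. Add the exponents of the kept variables with independent random signs.

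Two given unlinked variables are both kept with probability at least $2^{-8}$. If $\bm\alpha$ is nonzero on both, then, whatever the other signs are, at least one of the four choices of their signs gives absolute value at least $2$. So $2^{11}\nu$ independent forms fail with probability at most
\[
3^\nu(1-2^{-10})^{2^{11}\nu}\le 3^\nu e^{-2\nu}<1.
\]
Fix a successful choice, and let $n_0$ be $\nu$ plus the number of forms in (a)--(d). Given $n\ge n_0$, add zero rows until $B$ has $n-\nu$ rows.

On each $\Gamma_g$, each row of $B$ takes either one value or two consecutive integer values. This is clear for (a) and (b). A form in (d) involves at most one variable of $G_g$. The form in (c) for position $g$ vanishes on $\Gamma_g$, and by \eqref{eq:lazy} it involves at most one variable of each other six-term polynomial. Consequently, there are vectors $\bm o_g\in\Z^n$ such that
\[
Z_g:=\{\bm o_g+(\bm\alpha,B\bm\alpha):\bm\alpha\in\Gamma_g\}\subseteq\{0,1\}^n.
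\]
Each $Z_g$ is a circuit, made of two triples $Z_g^+$ and $Z_g^-$ that have the same sum.

\paragraph{Coordinates and levels.}
Split $\bm z=(\bm z',\bm z'')$ and $\bm r=(\bm r',\bm r'')$ after the first $\nu$ entries. We regard $\bm\xi$ as a function of $\bm r$ by setting
\begin{equation}\label{eq:xi}
\xi_j:=r'_j\prod_l (r''_l)^{B_{lj}},\qquad j=1,\dots,\nu.
\end{equation}
Then $(\bm\xi,\bm r'')$ are coordinates on the positive orthant of $\R^n$, and
\begin{equation}\label{eq:height}
\bm r^{\bm z}=\bm\xi^{\bm z'}(\bm r'')^{\bm e(\bm z)},
\qquad\text{where }\bm e(\bm z):=\bm z''-B\bm z'.
\end{equation}
In particular, the circuit polynomial of $Z_g$ is
\[
\Delta_g(\bm r):=\sum_{\bm z\in Z_g^+}\bm r^{\bm z}-\sum_{\bm z\in Z_g^-}\bm r^{\bm z}
=\bm r^{\bm o_g}\,G_g(\bm\xi).
\]

A \emph{level} is the set of all corners with a given value of $\bm e(\bm z)$. Each $Z_g$ lies in one level. Define $\bm w\in\Z^n$ by
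\[
\bm w\cdot\bm z=\sum_l(\nu+2)^l e_l(\bm z).
\]
For two corners, the entries of $\bm e$ differ by at most $\nu+1$. Therefore two corners lie in the same level if and only if $\bm w$ takes the same value on them. By (a), adjacent corners lie in different levels, so no $w_i$ is zero.

Let $\delta_g(\bm z)$ count the coordinates that are constant on $Z_g$ and take the other value at $\bm z$. This is an affine function of the corner $\bm z$. We claim that
\begin{equation}\label{eq:isolate}
\text{a corner $\bm z$ in the level of $Z_g$ with $\delta_g(\bm z)=0$ belongs to $Z_g$.}
\end{equation}
To see this, write $\bm z=\bm o_g+(\bm\alpha,B\bm\alpha)$. Every row of $B$ takes at $\bm\alpha$ a value that it takes on $\Gamma_g$. By (a), $\bm\alpha$ vanishes on the variables that are not in $G_g$, and $P,Q,X,Y\in\{0,1\}$. By (b), there are three possibilities:
\[
X=Y=0,\ P=Q;\qquad X=1,\ Y=Q=0;\qquad Y=1,\ X=P=0.
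\]
These give the six rows of Table~\ref{tab:six}. If $G_g$ contains some $u_j$, then (c) determines its exponent. So $\bm\alpha\in\Gamma_g$, which proves \eqref{eq:isolate}.

\paragraph{From faces to signs.}
For every $\bm r\in R_n$, we have
\begin{equation}\label{eq:read}
\begin{aligned}
Z_g^-\text{ is a face}&\ \Longrightarrow\ G_g(\bm\xi)>0,\\
Z_g\text{ is a face}&\ \Longrightarrow\ G_g(\bm\xi)=0,\\
Z_g^+\text{ is a face}&\ \Longrightarrow\ G_g(\bm\xi)<0.
\end{aligned}
\end{equation}
Indeed, none of these sets is a face of the cube, because each has three or six corners. In either triple, the forms $\alpha_{s_{g-1}}$, $\alpha_{s_g}$ and $X+Y$ show that every corner differs in some coordinate from both of the others. So neither triple is a chain, however we reflect coordinates, and by (F1) none of the three sets is an upper face.

Thus, if one of them is a face, it is a lower face. Let $\ell$ be an affine function that supports it. Then $\Delta_g$ is the sum of the slacks $\bm r^{\bm z}-\ell(\bm z)$ over $Z_g^+$ minus their sum over $Z_g^-$, and \eqref{eq:read} follows.

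\paragraph{From signs to faces.}
For $\omega>1$, let $\bm r^*$ be the point with $\bm\xi=\bm\xi^*$ and $r''_l=\omega^{(\nu+2)^l}$. By \eqref{eq:height}, its heights are $(\bm\xi^*)^{\bm z'}\omega^{\bm w\cdot\bm z}$. We show that, for large $\omega$, every $Z_g$ is a lower face of $C(\bm r^*)$.

Because $G_g(\bm\xi^*)=0$, some affine function $\ell$ agrees with $(\bm\xi^*)^{\bm z'}$ on the circuit $Z_g$. Let $M$ exceed $|\ell|$ at all corners, let $W$ be the value of $\bm w$ on $Z_g$, and put
\[
\hat\ell(\bm z):=\ell(\bm z)+M\big(\bm w\cdot\bm z-W-\delta_g(\bm z)\big).
\]
This function does not depend on $\omega$, and it agrees on $Z_g$ with the rescaled heights $(\bm\xi^*)^{\bm z'}\omega^{\bm w\cdot\bm z-W}$. Consider a corner $\bm z\notin Z_g$. If $\bm w\cdot\bm z\le W$, then \eqref{eq:isolate} gives $\hat\ell(\bm z)\le\ell(\bm z)-M<0$. If $\bm w\cdot\bm z>W$, then the rescaled height tends to infinity with $\omega$. In both cases $\hat\ell(\bm z)$ is strictly below the rescaled height for large $\omega$, as required.

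Fix $\omega$ so large that this holds for every $g$, and that $r_i^*-1$ has the sign of $w_i$ for every $i$. We claim that $\bm r^*$ has an open neighborhood $\mathcal O\subseteq R_n$ on which the three implications \eqref{eq:read} are equivalences.

Suppose that $\bm r$ is near $\bm r^*$ and $\Delta_g(\bm r)\ge0$. The values $\bm r^{\bm z}$ on $Z_g^-$ and $\bm r^{\bm z}-\Delta_g(\bm r)/3$ on $Z_g^+$ satisfy the unique dependence of $Z_g$. They therefore extend to an affine function. This function can be taken near $\omega^W\hat\ell$, because a linear surjection has a linear right inverse. It is then strictly below the heights outside $Z_g$. So it supports $Z_g^-$ if $\Delta_g(\bm r)>0$, and $Z_g$ if $\Delta_g(\bm r)=0$. The case $\Delta_g(\bm r)<0$ is symmetric, and the claim follows. We also take $\mathcal O$ small enough that each $r_i-1$ keeps its sign.

\paragraph{Vanishing circuits.}
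Suppose that a circuit polynomial vanishes for all $\bm\xi\in\Sigma$ and all $\bm r''>\bm0$. We show that the circuit is a translate of some $Z_g$.

By \eqref{eq:height}, different levels contribute different monomials in $\bm r''$. Choose a level that meets the circuit, and let $\mathcal A\subseteq\{0,1\}^\nu$ consist of the vectors $\bm z'$ for the corners of the circuit in that level. The map $\bm z\mapsto\bm z'$ is injective on a level. So the contribution of this level gives a multilinear polynomial $H(\bm\xi)$, with support $\mathcal A$, that vanishes on $\Sigma$. After dividing by a monomial, we may assume that $H$ involves only the set $T$ of variables whose exponents are not constant on $\mathcal A$.

If two functions on a set are both nonconstant, then some pair of elements differs in both. (Take a pair that differs in the first function. If it agrees in the second, then an element with a different second value can be paired with one of its members.) Also, the values of a row of $B$ on $\mathcal A$ differ by at most one, because $B\bm z'=\bm z''-\bm e(\bm z)$. By (d), any two variables in $T\setminus\{p,q\}$ are therefore linked.

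It follows that $T$ contains at most one $u_j$ and at most two of the $s_g$, which must be consecutive. By \eqref{eq:indep} it does contain two, say $s_{g-1}$ and $s_g$. If $\rho_g\ne1$, then by \eqref{eq:lazy} the only $u_j$ linked to $s_g$ is the one in $\rho_g$. If $\rho_g=1$, then $G_g$ contains no $u_j$. In either case there is a $j$ such that both $H$ and $G_g$ involve only
\[
p,\quad q,\quad u_j,\quad s_{g-1},\quad s_g.
\]

Let $\tilde G:=u_jG_g$ if $\rho_g=u_j^{-1}$, and let $\tilde G:=G_g$ otherwise. This is a multilinear polynomial. As a polynomial in $s_g$, it has degree one and coprime coefficients. Divide $H$ by $\tilde G$ over the field $\R(p,q,u_j,s_{g-1})$. The remainder vanishes on $\Sigma$, so it is zero by \eqref{eq:indep}. By Gauss's lemma, $H=\tilde GH_1$ for a polynomial $H_1$.

Because $H$ is multilinear, $H_1$ involves no variable of $\tilde G$. Hence no terms cancel in the product, and $\mathcal A$ contains a translate of $\Gamma_g$. Our circuit thus contains a translate of $Z_g$, and by minimality it equals that translate. Its polynomial is a nonzero constant times a Laurent monomial in $\bm r$ times $G_g(\bm\xi)$.

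\paragraph{The two maps.}
Consider the circuits that are not translates of any $Z_g$. By the preceding step, their polynomials restrict on $\{\bm\xi\in\Sigma\}$ to nonzero rational functions of $p$, $q$, $c$, the numbers $A_0$, and $\bm r''$. There are finitely many of them. So we can choose rational values of these parameters that give a point $\bm r^0\in\mathcal O$ at which none of them vanishes. Let $\mathcal O'\subseteq\mathcal O$ be an open neighborhood of $\bm r^0$ on which they keep their signs. By (F2),
\begin{equation}\label{eq:local}
\text{on $\mathcal O'$, the signs of the $G_g$ determine the type.}
\end{equation}

Keep the chosen values of $p$, $q$, $c$, the $A_0$ and $\bm r''$. For a rational $\varepsilon>0$ and any $\bm v\in\R^d$, set
\[
u_0:=c,\qquad
u_j:=c+\frac{\varepsilon v_j}{1+\|\bm v\|^2}\quad(1\le j\le d),\qquad
u_{d+1}:=c+\frac{\varepsilon}{1+\|\bm v\|^2}.
\]
Our family of solutions supplies the $s_g$, and hence a point $\bm r=:\iota(\bm v)$. We have $|u_j-c|\le\varepsilon$ for all $j$ and $\bm v$, so $\iota(\R^d)\subseteq\mathcal O'$ for small $\varepsilon$. By \eqref{eq:share}, at $\iota(\bm v)$ we have
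\begin{equation}\label{eq:signs}
\sign\big((-1)^gG_g\big)=\sign f_i(\bm v)\qquad\text{for all $g$ in cycle $i$.}
\end{equation}
Together with \eqref{eq:local} and the choice of $\mathcal O'$, this proves (ii) and (iv).

With the $u_j$ given by \eqref{eq:xi}, define
\begin{equation}\label{eq:pi}
\pi(\bm r):=\Big(\frac{u_1-u_0}{u_{d+1}-u_0},\dots,\frac{u_d-u_0}{u_{d+1}-u_0}\Big)
\end{equation}
wherever $u_{d+1}\ne u_0$. Then (i) holds.

Now let $\bm r\in R_n$ have the type of $\iota(\bm v)$. Because $\iota(\bm v)\in\mathcal O$, this type contains, for every $g$, the one of $Z_g^-,Z_g,Z_g^+$ that corresponds to \eqref{eq:signs}. By \eqref{eq:read}, the equations \eqref{eq:signs} also hold at $\bm r$. All $t_g$ are positive, so \eqref{eq:tele} shows that $(pq-1)F_i$ has at $\bm r$ the sign of $f_i(\bm v)$. For $i=0$ we get $(pq-1)F_0>0$, so $u_{d+1}\ne u_0$. Hence $\pi$ is defined at $\bm r$, and
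\[
f_i(\pi(\bm r))=\frac{(pq-1)F_i}{(pq-1)F_0}
\]
has the sign of $f_i(\bm v)$. This proves (iii).

Finally, reflect the coordinates with $w_i<0$. This moves the image of $\iota$ into $(1,\infty)^n$ and preserves (i)--(iv).
\end{proof}

\section{Irrational bounds}\label{sec:irr}

We next show that rational boxes do not exhibit all cases. This remains true if we forget the labels of the vertices and compare hulls as abstract polytopes.

\begin{theorem}\label{thm:irr}
Let $\gamma$ be a real algebraic number. For all sufficiently large $n$, there is a box $[\bm a,\bm b]$ with positive bounds in $\Q(\gamma)$ and the following property. Whenever $\bm0\le\tilde{\bm a}<\tilde{\bm b}$ and the face lattices of $C_n(\tilde{\bm a},\tilde{\bm b})$ and $C_n(\bm a,\bm b)$ are isomorphic, the field generated by the entries of $\tilde{\bm a}$ and $\tilde{\bm b}$ contains $\gamma$.
\end{theorem}

\begin{proof}
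Apply Theorem~\ref{thm:univ}, with $d=1$ and $n\ge8$, to the integer minimal polynomial of $\gamma$ and two integer linear polynomials whose signs separate $\gamma$ from the other roots. Take $\bm a:=\bm1$ and $\bm b:=\iota(\gamma)$.

We first recognize the sides of $C_n(\bm a,\bm b)$ from its face lattice. Two different pairs of corners with the same sum form a circuit of size four. By (iv), no lower or upper face contains such a circuit. So a lower or upper face with $N$ corners has $\binom N2\le3^n$, which gives $N<2^{n-1}$ for $n\ge8$. The faces with $2^{n-1}$ corners are therefore exactly the sides, and they have dimension $n$.

An isomorphism must thus carry the $2n$ sides of $C_n(\tilde{\bm a},\tilde{\bm b})$ to those of $C_n(\bm a,\bm b)$, and complementary sides to complementary sides. So it acts on the corners by permuting and reflecting coordinates. Also $\tilde{\bm a}>\bm0$, because a side $x_i=0$ would have dimension $n-1$.

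After permuting the ratios $\tilde b_i/\tilde a_i$ and inverting some of them, we obtain a point $\bm r\in R_n$ of the type of $\iota(\gamma)$. By (iii), $\pi(\bm r)=\gamma$. As $\pi$ is rational over $\Q$, the result follows.
\end{proof}

\section{Volume}\label{sec:vol}

For a polynomial $\Phi(\bm a,\bm b)$, define its \emph{region} to be the interior of
\[
\{(\bm a,\bm b):\bm0<\bm a<\bm b,\ \vol C_n(\bm a,\bm b)=\Phi(\bm a,\bm b)\}.
\]
For $n=3$, a single polynomial gives the volume once the ratios are sorted \cite{SL}. In higher degree, the regions inherit the complexity of the types.

\begin{theorem}\label{thm:vol}
\begin{itemize}
\item[(a)] For every nonempty finite simplicial complex and all sufficiently large $n$, some region retracts onto a homeomorphic copy of the complex. In particular, a region can have arbitrarily many connected components.
\item[(b)] There is a constant $\beta>0$ such that, for all sufficiently large $n$, some nonempty region contains no integer box with all bounds at most $2^{2^{\beta n}}$.
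\end{itemize}
\end{theorem}

\begin{proof}~

\paragraph{Regions and strata.}
Suppose that $V:=\{\bm v:f_1(\bm v)>0,\dots,f_m(\bm v)>0\}$ is nonempty, and apply Theorem~\ref{thm:univ}. Let $\mathcal S$ be the stratum that contains $\iota(V)$. We show that the boxes with ratio vector in $\mathcal S$ form a region.

By (iv), the lower facets of this type are simplices, so they project to a triangulation $\mathcal T$ of the cube. For any $\bm r\in(1,\infty)^n$, let $h_{\mathcal T}$ be the piecewise linear interpolant of the heights $\bm r^{\bm z}$ on $\mathcal T$. Let $\hat h$ be their interpolant on the maximal chains, which by (F1) is the concave envelope. Put
\[
\Phi(\bm a,\bm b):=\prod_{i=1}^n a_i(b_i-a_i)\cdot\int_{[0,1]^n}(\hat h-h_{\mathcal T}).
\]
The integral is a fixed linear combination of the $\bm r^{\bm z}$, so $\Phi$ is a polynomial.

The volume is given by the same expression with the convex envelope in place of $h_{\mathcal T}$. Both functions are continuous, and $h_{\mathcal T}$ is never below the envelope. So $\Phi$ equals the volume if and only if the two coincide. This happens if and only if
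\begin{equation}\label{eq:slack}
\bm r^{\bm z}-\ell_\tau(\bm z)\ge0
\quad\text{for all $n$-simplices $\tau\in\mathcal T$ and all corners $\bm z\notin\tau$,}
\end{equation}
where $\ell_\tau$ interpolates the heights on $\tau$. The inequalities \eqref{eq:slack} are all strict exactly when the lower facets are the simplices of $\mathcal T$, that is, when $\bm r\in\mathcal S$.

Each left-hand side in \eqref{eq:slack} is a nonzero multilinear polynomial in $\bm r$. Such a polynomial cannot be nonnegative in a neighborhood of one of its zeros. Its value at the center of a small box is the average of its values at the vertices, so it would vanish at all of them, and hence identically. The interior of the set \eqref{eq:slack} is therefore $\mathcal S$. So the region of $\Phi$ consists of the boxes with $\bm r\in\mathcal S$, and $V$ is a retract of it.

\paragraph{Part (a).}
Realize the complex as a union $\mathcal K$ of faces of the standard simplex in $\R^d$, and let
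\[
f(\bm v):=\Big(\sum_jv_j^2-1\Big)^2+\sum_{I\text{ a nonface}}\ \prod_{j\in I}v_j^2 .
\]
Squaring the coordinates maps the zero set of $f$ onto $\mathcal K$, and taking square roots is a continuous right inverse. The polyhedron $\mathcal K$ is a retract of one of its neighborhoods in $\R^d$. The sublevel sets of $f$ are compact, so for a large integer $M$, squaring maps $V:=\{\bm v:1-Mf(\bm v)>0\}$ into that neighborhood. Thus $\mathcal K$ is a retract of $V$, and hence of a region.

\paragraph{Part (b).}
Let $V$ be defined by $v_1>2$ and $v_{j+1}>v_j^2$ for $1\le j<d$. Then $n_0=O(d)$, so we may take $d$ proportional to $n$. Suppose that the corresponding region contains an integer box with all bounds at most $M$, and let $\bm v:=\pi(\bm r)\in V$.

The exponents in \eqref{eq:xi} lie in $\{0,\pm1\}$, so each $u_j$ is a quotient of two positive integers that are at most $M^n$. Hence $|u_d-u_0|\le M^n$ and $|u_{d+1}-u_0|\ge M^{-2n}$. By \eqref{eq:pi},
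\[
M^{3n}\ge v_d>2^{2^{d-1}},
\]
which gives the claim.
\end{proof}

\section{Edges and triangles}\label{sec:edges}

We now locate the dimension at which the faces become complicated. For edges, it is enough to compare products of bounds.

\begin{theorem}\label{thm:edges}
Let $\bm r\in(1,\infty)^n$ and $\theta_i:=\log r_i$. Two distinct corners $\bm z,\tilde{\bm z}$ form an edge of $C(\bm r)$ if and only if they are comparable, or they are the unique pair that minimizes $|\bm\theta\cdot(\bm z-\tilde{\bm z})|$ among the pairs of corners with the same midpoint. Consequently, every graph of a polytope $C(\bm r)$ already occurs with all $r_i$ integer powers of $2$.
\end{theorem}

\begin{proof}
Comparable pairs are edges by (F1), and an incomparable pair is an edge if and only if it is a lower face. By passing to the smallest face of the cube that contains the pair, we may assume that $\tilde{\bm z}=\bm1-\bm z$.

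Up to a common positive factor, the heights are $e^{\psi(\bm z)}$, where $\psi(\bm z):=\bm\theta\cdot(\bm z-\frac12\bm1)$. An antipodal pair has mean height $\cosh\psi(\bm z)$. So it can be a lower face only if it is the unique pair that minimizes $|\psi|$.

Conversely, suppose that it is, with minimum value $\psi_0$. Take the secant of the exponential function through $\pm\psi_0$, or the tangent at $0$ if $\psi_0=0$. This line is strictly below the exponential outside $[-\psi_0,\psi_0]$. Composing it with $\psi$ gives an affine function that supports exactly our pair.

The graph thus depends only on the signs of finitely many integer linear forms in $\bm\theta$. Any such sign pattern attained by a positive vector is attained by a positive integer vector, and hence by $\log2$ times that vector.
\end{proof}

For triangles the situation is different. Recall that $\exists\R$ is the class of problems that reduce in polynomial time to the solvability of polynomial systems over the reals; it contains NP.

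\begin{theorem}\label{thm:hard}
Given $n$ and a list of triples of corners, it is $\exists\R$-hard to decide whether there is a box $\bm0<\bm a<\bm b$ for which every triple in the list is a face of $C_n(\bm a,\bm b)$.
\end{theorem}

\begin{proof}
It is $\exists\R$-complete to decide whether there are labeled points in the plane with a prescribed nonzero orientation for every triple \cite{Mnev,Shor}; see \cite{Matousek} for an exposition. An instance is a system $f_1>0,\dots,f_m>0$ in which each $f_i$ has degree two and six coefficients $\pm1$.

Carry out the construction of Theorem~\ref{thm:univ}, with the explicit choice of the forms (d). List $Z_g^-$ for even $g$ and $Z_g^+$ for odd $g$, and reflect the coordinates with $w_i<0$. This takes polynomial time, because it needs only $B$, $\bm w$ and the $\bm o_g$.

If $\bm v$ solves the system, then all listed triples are faces at $\iota(\bm v)$. Conversely, suppose that they are all faces at some $\bm r$. Then \eqref{eq:read} and \eqref{eq:tele} give $(pq-1)F_i>0$ for $i=0,\dots,m$, so $\pi(\bm r)$ solves the system.
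\end{proof}

\section{Zero lower bounds}\label{sec:zero}

Finally, we return to $C_n^k$ and show that its cases depend only on the $k$ variables with positive lower bounds.

\begin{theorem}\label{thm:zero}
Let $1\le k<n$, and consider two nonnegative boxes in which exactly the last $k$ lower bounds are positive. They have the same type if and only if their ratio vectors $\bm r,\tilde{\bm r}\in(1,\infty)^k$ have the same type.
\end{theorem}

\begin{proof}
Write the corners as $(\bm t,\bm z)\in\{0,1\}^{n-k}\times\{0,1\}^k$. After rescaling, the height is $\bm r^{\bm z}$ if $\bm t=\bm1$, and zero otherwise. So $C(\bm r)$ is the face $\bm t=\bm1$, which proves necessity.

For sufficiency, maximize $c_0y+\bm d\cdot\bm t+\bm c\cdot\bm z$ for the first box. Among the corners with $\bm t=\bm1$, the maximizers are given by the face $F$ of $C(\bm r)$ that maximizes $(c_0,\bm c)$. Among the other corners, the maximizers depend only on $\bm d$ and the signs of $\bm c$. Whether one part wins or they tie depends only on $\bm d$ and the number
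\[
\Lambda:=\max_{\bm z}\,(c_0\bm r^{\bm z}+\bm c\cdot\bm z)-\max_{\bm z}\,\bm c\cdot\bm z,
\]
which has the sign of $c_0$. It is therefore enough to expose $F$ in $C(\tilde{\bm r})$ by a vector $(\tilde c_0,\tilde{\bm c})$ with the same signs as $(c_0,\bm c)$. A positive rescaling then matches $\Lambda$, and the same $\bm d$ gives the same face.

If $c_0=0$, we keep $\bm c$. Suppose that $c_0<0$, so that $F$ is a lower face. The type determines the lower faces. This is trivial for $k=1$, and for $k\ge2$ they are the nonempty faces of the facets that are neither sides nor maximal chains. So some $(-1,\tilde{\bm c})$ exposes $F$ in $C(\tilde{\bm r})$.

Let $I$ be the set of coordinates that vanish on $F$. The heights increase strictly in every coordinate, so $c_i>0$ and $\tilde c_i>0$ for $i\notin I$. For $i\in I$, replace $\tilde c_i$ by $\varepsilon c_i$ with a small $\varepsilon>0$. The objective then decreases strictly in these coordinates, and it is unchanged where they all vanish. So it still exposes $F$, and it has the required signs.

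The case $c_0>0$ is the same, with upper faces, and with $I$ the set of coordinates that equal one on $F$.
\end{proof}

For $k=1$ and $k=2$, the polytope $C(\bm r)$ is a segment and a tetrahedron, respectively, so there is one type for each $n$. This accounts for the absence of cases in the description of $C_n^1$ in \cite{LSS}, and it shows that the facets of $C_n^2$ need none either. For large $k$, the strata of Theorem~\ref{thm:univ} occur as cases of $C_n^k$ for every $n\ge k$.

\section{Outlook}\label{sec:outlook}

Theorem~\ref{thm:univ} gives a retraction, and we do not know whether a stratum can be made homotopy equivalent to any given semialgebraic set. That would require control of the stratum far from the point $\bm r^0$. Our construction also uses many variables, and it would be useful to know the smallest $k$ for which $C_k^k$ has a type with no rational box, or a disconnected volume region. These values would indicate how far a simple case-by-case treatment of $C_n^k$ can go. Finally, we prescribe many small faces at once. We leave open whether the set of boxes on which a single facet inequality is valid can be equally complicated.

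\end{document}
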